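# The Asymptotically Exact Worst-Case I/O Cost of Sparse Neural Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a sparse feedforward neural network (FFNN) moves data between a slow memory and a fast memory of size $M$. For $N$ neurons and $W\gg N$ connections, Gleinig, Ben-Nun and Hoefler placed the optimal number of I/Os between roughly $W$ and $2W$. We determine the worst case in their model, where each connection is used once and nothing is recomputed. Whenever $M$, $N/M$, $W/N$ and $N^2/W$ are large, we find the number of I/Os beyond the $W$ compulsory reads up to a factor $1+o(1)$. A randomized polynomial-time algorithm meets this bound on every network, and random networks require it.

For $W=N^{1+\beta}$ and $M=N^\alpha$ with $\alpha,\beta>0$ and $\alpha+\beta<1$, the worst case is $2-\beta/(1-\alpha)+o(1)$ reads per connection. When writes are counted too, this line becomes a staircase with infinitely many plateaus. In the same range, for networks with arbitrary skip connections, the staircase is also the exact threshold of polynomial-time approximability, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

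## I. Introduction

Pruning removes most of the arithmetic from a neural network, but it also removes the regular structure that allows data to be reused. Each remaining weight must be fetched from slow memory, and so must the values of the two neurons it joins, unless they are already present. How often they are present depends on the order of the connections.

Gleinig, Ben-Nun and Hoefler [1] proved that a simple order is optimal up to a factor of 2. They improved this order by simulated annealing and observed gains that vary with the density and the memory size. Their general bounds do not involve the memory size, so they cannot predict these gains.

This leaves three questions. (1) *For a given density and memory size, **how many I/Os can reordering be guaranteed to save**?* (2) *Which networks are **the most expensive**?* (3) *If a network has a much better order than the guarantee, **can an efficient algorithm exploit it**?*

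### A. Background and related work

*I/O-complexity.* Cutting a computation into segments goes back to Hong and Kung [2]. Counting the possible computations was used by Aggarwal and Vitter [3], and by Bender et al. [4] for sparse matrix-vector products. Greiner and Jacob [5] exploited denser-than-average submatrices in sparse-dense matrix products. These bounds for sparse matrices hold up to constant factors, whereas the whole gap in [1] is a factor of 2. Matching a counting bound by a shared table of subsets, as we do in Section IV, is in the spirit of Lupanov [6].

*Small dense subgraphs.* Janzer, Sudakov and Tomon [7] proved a conjecture of Feige and Wagner: average degree $d$ on $n$ vertices forces a subgraph of average degree $s>2$ on about $nd^{-s/(s-2)}$ vertices. This is the exponent behind our read bound when reuse is bounded. Their proof is not algorithmic and treats all vertices alike. We need a constructive variant that charges more for partial sums than for finished values. Like them, we use the balanced trees of Bukh and Conlon [8]; related trees appear in [9]. We also use the passage to a spread subfamily from work on sunflowers [10].

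*Hardness of scheduling.* Pebble games with partial sums are NP-hard to solve [11] and to approximate [12]. The inapproximability result does not charge for reading connections, and it compares computations with the same memory size. Our reduction starts from the idea of Papp and Wattenhofer [13] that the pairs of tasks executed together can be forced to form an independent set. We amplify it by a recursive product, as was done for sequencing problems [14], [15]. Our blocks resemble the multi-scale graphs of Pyber, Rödl and Szemerédi [16].

### B. Contributions

All results concern the model of [1], recalled in Section II.

- Theorem 1 answers the first two questions when $M$, $N/M$, $W/N$ and $N^2/W$ are large. It gives the leading constant of the worst-case cost of moving neuron values, for any fixed price of a write. Random networks attain the worst case, and the upper bound is constructive. Corollary 2 gives the same result for layered networks of uniform width.
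- Corollary 1 evaluates the bound for polynomially related parameters. In particular, the bound $2W$ of [1] stays asymptotically tight up to average degree $(N/M)^{1/4}$, and fails for every larger exponent.
- Theorem 2 answers the third question negatively, for polynomially related parameters with $WM\le N^{2-\Omega(1)}$ and networks with skip connections. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the guarantee cannot be improved by $\varepsilon W$ in polynomial time. This holds even for networks that need only $(1+\varepsilon)W$ I/Os with a memory of constant size.

## II. Model and notations

An FFNN $\mathcal N$ is a directed acyclic graph with $N$ neurons and $W$ connections, without parallel connections. A connection leads from its **tail** to its **head**. Each neuron holds an input value or a partial sum, which starts at its bias. A neuron is **finished** once its incoming connections have been used and its activation has been applied. Input neurons are finished from the start.

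Initially all data are in slow memory. Fast memory holds $M$ items, each a connection or a neuron value. A **computation** uses each connection exactly once. At that moment the tail must be finished, and fast memory must contain the connection, the value of the tail and the current partial sum of the head. A changed value that is still needed, or is an output, must be written before it is deleted. The order and the evictions are otherwise arbitrary.

**Definition 1.** A **load** is a read of a neuron value. For a fixed rational $\omega\ge0$, the **overhead** of a computation is its number of loads plus $\omega$ times its number of writes. Its minimum over all computations is $\mathrm{Ov}_\omega(\mathcal N,M)$.

Each connection can be read just before its use. The optimal numbers of reads and of I/Os are therefore
$$\mathrm{rI/Os}=W+\mathrm{Ov}_0,\qquad \mathrm{I/Os}=W+\mathrm{Ov}_1 .$$
Evaluating one neuron after another, as in [1, Theorem 1], has overhead at most
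$$W+(1+\omega)N. \tag{1}$$

### A. Which quantities determine the overhead?

Put $P=N^2/2$, let $p=W/P$ be the density, and let $\ell=\ln(N/M)$. Let $\rho_0>pM$ be the unique solution of
$$\rho_0\ln\frac{\rho_0}{pM}=\ell .$$
We call $\rho=\min(\rho_0,M)$ the **reuse**. It will be the number of connections that one load can serve. With $x=\ell/\rho_0$ we have
$$Q:=\frac W{\rho_0}=\frac{Wx}{\ell}=\frac{Pe^{-x}}M=\frac N2e^{\ell-x}. \tag{2}$$
If $W\ge N$, then $\ln(1/(pM))<\ell$, so $\rho_0>1$. Distinguishing $\rho_0\le2$ from $\rho_0>2$ gives $Q/N\ge\frac12\min(W/N,e^{\ell/2})$. Hence terms of order $N$ will be negligible.

Writes enter through the following function. For $0<q\le1$ and $k=\lfloor1/q\rfloor$, let
$$\theta_\omega(q)=\min\Big\{\frac1k,\ \ q+\omega\Big(q-\frac1{k+1}\Big)\Big\}.$$
It is continuous and piecewise linear with slopes $0$ and $1+\omega$. Moreover $q\le\theta_\omega(q)\le1/k$ and $\theta_0(q)=q$.

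A **random FFNN** has neurons $1,\dots,N$ and a uniformly random set of $W$ pairs as connections, each directed towards its larger end.

## III. Bounds for inference

**Theorem 1.** *For every $\omega\ge0$ and $\varepsilon>0$ there is a constant $C$ such that the following holds whenever $M$, $N/M$, $W/N$ and $N^2/W$ are all at least $C$.*

*(a) For every FFNN, a randomized algorithm finds in expected polynomial time a computation with overhead at most $(1+\varepsilon)\,\theta_\omega(1/\rho)\,W$.*

*(b) With probability at least $1-\varepsilon$, a random FFNN has $\mathrm{Ov}_\omega(\mathcal N,M)\ge(1-\varepsilon)\,\theta_\omega(1/\rho)\,W$.*

If $pM/\ell\to\infty$, then $x\to0$ and the overhead is asymptotic to $N^2/(2M)$, the cost of ordinary blocking. For sparser networks we obtain the following.

**Corollary 1.** *Let $M=N^{\alpha+o(1)}$ and $W=N^{1+\beta+o(1)}$, where $\alpha,\beta>0$ and $\alpha+\beta<1$. Put $\gamma=\beta/(1-\alpha)$. Then*
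$$\max_{\mathcal N}\mathrm{rI/Os}=(2-\gamma+o(1))W,\qquad \max_{\mathcal N}\mathrm{I/Os}=(1+\theta_1(1-\gamma)+o(1))W .$$

*Proof.* We have $\ln(1/(pM))=(1-\gamma+o(1))\ell$, so $1/\rho\to1-\gamma$. ∎

The staircase begins as follows.

| $\gamma$ | $(0,\frac14]$ | $[\frac14,\frac12]$ | $[\frac12,\frac7{12}]$ | $[\frac7{12},\frac23]$ | $[\frac23,\frac{17}{24}]$ |
|---|---|---|---|---|---|
| I/Os per connection | $2$ | $\frac52-2\gamma$ | $\frac32$ | $\frac83-2\gamma$ | $\frac43$ |

We prove part (b) here and part (a) in the next two sections. In these three sections, $o(1)$ tends to zero as $C\to\infty$, and the constants in $O(\cdot)$ do not depend on $C$. We assume $\varepsilon<1$.

The first lemma shows that there are too few cheap computations to serve most networks.

**Lemma 1.** *With probability $1-o(1)$, every computation of a random FFNN makes at least $(1-\varepsilon)W/\rho$ loads.*

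*Proof.* Charge each connection to the later of the two loads that brought its ends into fast memory for its use. A load is charged at most $M$ times, which settles the case $\rho=M$.

It remains to exclude computations with at most $(1-\varepsilon)Q$ loads. Put $g=\lceil\varepsilon M/4\rceil$ and $t=\lceil(1-\varepsilon)Q/g\rceil$, and let $L=tg=(1-\varepsilon+o(1))Q$. Divide the computation into $t$ rounds of at most $g$ loads. Let $A_i$ be the set of neurons in fast memory when round $i$ begins, and $B_i$ the set loaded during it.

There are at most $(eN/g)^L$ choices for the sets $B_i$. We have $A_1=\emptyset$ and $A_{i+1}\subseteq A_i\cup B_i$, and at most $L$ elements are dropped in total. Given the $B_i$, the sets $A_i$ are thus described by $t(M+g)$ bits with at most $L$ ones. The number of sequences $(A_i,B_i)_i$ is therefore at most
$$(eN/g)^L\,(e(M+g)/g)^L=e^{L(\ell+O(1))}.$$

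Every connection joins some $B_i$ to $A_i\cup B_i$. By (2), a fixed sequence allows at most $L(M+g)\le e^{-x}\binom N2$ pairs. These contain all $W$ random connections with probability at most $e^{-xW}=e^{-Q\ell}$. A union bound gives failure probability $e^{-(\varepsilon-o(1))Q\ell}$. ∎

The next lemma explains the plateaus. In a locally sparse network, tails can serve more than $k$ connections per load only if many partial sums are visited, and these must be written back.

**Lemma 2.** *Let $0<q\le1$, let $K\ge2$ be an integer, and let $F$ be a set of connections. Divide a computation into $H$ consecutive phases. Suppose that for every phase and every set $U$ of at most $KM$ neurons, at most $|U|/q$ connections of $F$ used in that phase have both ends in $U$. Then the overhead is at least*
$$\Big(1+\frac{1+\omega}{K-1}\Big)^{-1}\Big(\theta_\omega(q)|F|-(1+\omega)(N+HM)\Big).$$

*Proof.* Suppose there are $L$ loads. Refine the phases into at most $H+L/((K-1)M)$ segments with at most $(K-1)M$ loads each. A segment involves at most $KM$ neurons.

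Fix a segment. Suppose it uses $m$ connections of $F$, with $s$ distinct tails and $t$ distinct heads, and that it finishes $f$ neurons. A neuron that is both a head and a tail is finished in the segment, so there are at least $s+t-f-M$ loads. A head is written unless it is finished in the segment or is in fast memory at its end. So there are at least $t-f-M$ writes. The overhead of the segment is at least
$$s+(1+\omega)t-(1+\omega)(f+M).$$

Let $k=\lfloor1/q\rfloor$. Suppose $s'$ of the tails have more than $k$ of the $m$ connections, and $m'$ of them in total. Then $s-s'\ge(m-m')/k$ and $s'\le m'/(k+1)$. The hypothesis gives $s'+t\ge qm'$. Therefore
$$s+(1+\omega)t=(s-s')+(1+\omega)(s'+t)-\omega s'\ge\frac{m-m'}k+\Big((1+\omega)q-\frac\omega{k+1}\Big)m'\ge\theta_\omega(q)m .$$
Sum over the segments and use that $L$ is at most the overhead. ∎

*Proof of Theorem 1(b).* If $\rho_0$ exceeds a large constant depending on $\varepsilon$, the claim follows from $\theta_\omega(1/\rho)\le1/\lfloor\rho\rfloor$ and Lemma 1 with $\varepsilon/2$.

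Otherwise $\rho=\rho_0=O(1)$ and $pM=\rho e^{-\ell/\rho}=o(1)$. Fix $\eta>0$ and $K$, and let $\rho'=(1+\eta)\rho$. Any $j$ given pairs are all connections with probability at most $(2p)^j$. For $v\le KM$, the probability that some $v$ neurons span at least $\rho'v$ connections is thus at most
$$\big[(eN/v)(evp)^{\rho'}\big]^v .$$
The bracket increases with $v$, and at $v=KM$ it is $O(e^{-\eta\ell})$. The sum over $v\ge1$ is therefore $o(1)$. Now apply Lemma 2 with $H=1$, $q=1/\rho'$ and $F$ the set of all connections, for $\eta$ small and $K$ large. ∎

## IV. Random Menus: Ordering networks with high reuse

We prepare a menu of random sets of heads. Each tail selects a few sets that together contain its out-neighbors. Each set is then held in fast memory once, while the tails that selected it are streamed past it. The menu offers almost $e^\ell$ alternatives per selection, which is the amount of choice that Lemma 1 allows per load.

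**Proposition 1.** *For every $\omega$ and $\varepsilon$ there is a constant $\rho^*$ such that, if $\rho_0\ge\rho^*$ and $C$ is large, a computation with overhead at most $(1+\varepsilon)W/\rho$ can be found in expected polynomial time.*

*Proof.* Fix a small $\eta>0$ and put $\rho^*=8/\eta$, so that $x\le\eta\ell/8$.

*The menu.* Number the neurons topologically. Divide them into **cells** of $g=\lfloor\eta M\rfloor$ consecutive neurons, the last possibly shorter. A **window** is a union of consecutive cells with at most $L=2Me^{2x}$ neurons. For each window $J$, put into the menu $\lceil e^{(1-\eta)\ell}\rceil$ independent uniform subsets of $J$ of size $\min(M-2,|J|)$. In particular, every cell is on the menu.

There are $O(e^{\ell+2x})$ windows. By (2), loading and writing every menu set once costs
$$O(Ne^{2x+(1-\eta)\ell})=O(Qe^{3x-\eta\ell})=o(Q).$$

*The order.* Call a connection **long** if its ends are more than $L$ positions apart. We will assign each long connection to a menu set that contains its head and whose window lies after its tail. Given such an assignment, visit the cells from left to right and do the following.

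1. For each menu set whose window begins with this cell, load the set. Load each tail assigned to it once and use the assigned connections. Write the set back.
2. Load the cell. Load each of the at most $L$ preceding neurons once and use its short connections into the cell. Use the connections inside the cell in topological order, finish its neurons and write them.

By induction, all earlier cells are finished when a cell is visited. All long connections into the cell have been used before its step 2. Hence the computation is valid. Step 2 costs $O(Ne^{2x})=o(Q)$ in total, so it remains to bound the loads of tails in step 1.

*Prices.* Let $x_0=(2/\eta)\ln(1/\eta)$. Define a price $\sigma$ per connection and a price $\mu$ per position by
$$(\sigma,\mu)=\begin{cases}\Big(\dfrac{x^2}{(1+x)\ell}+\dfrac1{\eta M},\ \ \dfrac{e^{-x}}{(1+x)M}\Big)&\text{if }x\le x_0,\\[3mm] \Big(\dfrac1\rho,\ \ \dfrac{\eta e^{-x}}M\Big)&\text{if }x>x_0.\end{cases}$$
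By (2), $\sigma W+\mu P$ equals $Q+pe^xQ/\eta=(1+o(1))Q$ in the first case and $W/\rho+\eta Q$ in the second. In both cases
$$\sigma W+\mu P\le(1+\eta)W/\rho,\qquad \sigma+\mu\le\eta,\qquad 1/\mu\le Me^{2x}.$$

For each neuron $v$, cut the positions after $v$ greedily into maximal intervals of price at most $1-4\eta$, which we call **chunks**. Here an interval with $s$ positions, $j$ of which are heads of long connections from $v$, has price $\sigma j+\mu s$. Every chunk of $v$ but the last has price above $1-5\eta$. At most $P$ positions are scanned in total, so the number of chunks is at most
$$N+\frac{\sigma W+\mu P}{1-5\eta}\le\Big(\frac{1+\eta}{1-5\eta}+o(1)\Big)\frac W\rho. \tag{3}$$

*One load per chunk.* Consider a chunk with $j\ge1$. The cells that meet it form a window $J$ with $|J|\le s+2g\le L$. This window contains the head of a long connection from $v$, so it lies after $v$. A random menu set of $J$ contains all $j$ heads with probability at least $\min(1,y^{-j})$, where $y=(s+2g)/(M-2-j)$. We claim that
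$$j\ln y\le(1-2\eta)\ell. \tag{4}$$

Suppose $x>x_0$. Then $j\le(1-4\eta)\rho$, so $M-2-j\ge2\eta M$. Also $s+2g\le2Me^x/\eta$. Thus $\ln y\le x+2\ln(1/\eta)\le(1+\eta)x$, and (4) follows from $\rho x\le\ell$.

Suppose $x\le x_0$. Then $j\le\eta M$, so $M-2-j\ge(1-2\eta)M$. Put $u=ye^{-x}$ and $j'=j/(1-2\eta)$. Since $2g\mu\le2\eta$,
$$\frac{j'x^2}{(1+x)\ell}+\frac u{1+x}\le\frac{\sigma j+\mu s+2\eta}{1-2\eta}\le1 .$$
Hence $j'\le\ell(x+1-u)/x^2$. Also $\ln y=x+\ln u\le x-1+u$. If $y\le1$, then (4) is trivial. Otherwise we multiply the two bounds and get $j'\ln y\le\ell\,(x^2-(u-1)^2)/x^2\le\ell$, which is (4).

By (4), some menu set of $J$ contains all $j$ heads, except with probability at most $\exp(-e^{\eta\ell})$. We assign the $j$ connections to such a set if there is one. Otherwise we assign them to the cells of their heads, which costs $O(e^{2x})$ loads. The expected number of loads per chunk is at most $1+o(1)$.

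For small $\eta$, (3) now bounds the expected overhead by $(1+\varepsilon/2)W/\rho$. The menu has polynomial size. By Markov's inequality, the expected number of attempts needed is $O(1/\varepsilon)$. ∎

## V. Rooted Trees: Ordering networks with bounded reuse

When $\rho$ is bounded, rounding it to an integer loses a constant factor. We avoid this loss by using trees whose edges, taken together, pay for their vertices.

In a bipartite graph of tails and heads, let a tail cost $1$ and a head cost $1+\omega$. For an edge set $A$, let $V(A)$ be the set of vertices it touches. A **tile** is a nonempty edge set $A$ with $|V(A)|\le M-1$. If its tails are finished, a tile can be processed with overhead $\operatorname{cost}(V(A))$.

A **pattern** is a bipartite tree of tails and heads with at least one edge, in which a nonempty set of heads is designated as **roots**. Its **rate** is $a/b$, where $a$ is the number of non-roots and $b$ the number of edges. It is **$\theta$-balanced** if, for every edge set $E'$, the non-roots all of whose edges lie in $E'$ have total cost at most $\theta|E'|$.

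**Lemma 3.** *For every rational $q\in(0,1)$ with $\theta_\omega(q)<1$, there is a $\theta_\omega(q)$-balanced pattern whose rate lies in $[q,1)$.*

*Proof.* Write $\theta=\theta_\omega(q)$ and $k=\lfloor1/q\rfloor$. If $\theta=1/k$, then $k\ge2$, and we take one tail joined to $k$ roots.

Otherwise $\theta<1/k$. Write $(k+1)q-1=t/s$ with integers $0<t<s$. Take non-root heads $u_1,\dots,u_t$. Attach $\lceil is/t\rceil-\lceil(i-1)s/t\rceil\ge1$ new tails to $u_i$, and for $i<t$ join one of them to $u_{i+1}$ as well. Then add roots as leaves until each of the $s$ tails has degree $k+1$. The rate is $(s+t)/((k+1)s)=q$.

The run $u_{i+1},\dots,u_j$ has $\lceil js/t\rceil-\lceil is/t\rceil$ tails of its own, and one more neighbor if $i\ge1$. This makes at least $(j-i)s/t$ neighbors. Separated runs have disjoint neighborhoods. So every set $Y$ of non-root heads has at least $|Y|s/t$ neighbors.

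Given $E'$, let $Y$ consist of the non-root heads all of whose edges lie in $E'$. Credit each tail with $\theta$ for each of its edges in $E'$, and subtract $1$ if all its edges lie in $E'$. Note that $(k+1)\theta-1=(1+\omega)t/s$, and that this is less than $\theta$. Hence every tail keeps nonnegative credit, and each neighbor of $Y$ keeps at least $(1+\omega)t/s$. This pays the cost $(1+\omega)|Y|$ of $Y$. ∎

The next lemma turns a pattern into a cheap tile in an arbitrary graph.

**Lemma 4.** *Let $T$ be a $\theta$-balanced pattern of rate $1-\nu$, and let $0<\eta<1$. There is a constant $C_0$ such that the following holds for $C_0\le M\le n/C_0$. In any bipartite graph with at most $n$ vertices and $m\ge C_0n(n/M)^\nu$ edges, a tile $U$ of cost at most $(\theta+2\eta)|U|$ can be found in expected polynomial time.*

*Proof.* Let $T$ have $b$ edges. It then has $\nu b+1$ roots. Choose an integer $J>(1+\omega)(b+1)/\eta$, then a large $K$, and then a large $C_0$.

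Split the vertices of the graph into copies of degree at most $\lceil m/n\rceil$. This leaves at most $3n$ vertices. Undoing the split increases neither the size nor the cost of a tile, so we work in the split graph.

Let $R$ contain each head independently with probability $\pi=\eta M/(144(1+\omega)n)$. For an edge set $A$, define
$$\psi(A)=(\theta+\eta)|A|-\operatorname{cost}(V(A)\setminus R).$$
This function is supermodular. Call $A$ **good** if $|A|\le Jb$ and $\psi(A)>\psi(A')$ for all proper subsets $A'$ of $A$. For good $A$ and any $U$,
$$\psi(U\cup A)-\psi(U)\ge\psi(A)-\psi(A\cap U)\ge0 .$$
So $\psi$ is nonnegative on unions of good sets. Let $B$ be the set of vertices that are touched by a good set with probability at least $1/2$. We claim that $|B|\ge M$.

*The claim implies the lemma.* Fix $M$ vertices of $B$. With probability at least $1/3$, good sets touch at least $M/4$ of them. With probability at least $5/6$, we have $|R|\le18\pi n$ and hence $\operatorname{cost}(R)\le\eta M/8$. So with probability at least $1/6$, $R$ satisfies this cost bound and good sets touch at least $M/4$ vertices. We enumerate the good sets and resample $R$ until both hold.

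Now unite good sets until their union $U$ first touches at least $M/4$ vertices. Then $|V(U)|\le M/4+2Jb\le M-1$ and $|U|\ge M/8$. Since $\psi(U)\ge0$, the cost of $U$ is at most $(\theta+\eta)|U|+\eta M/8\le(\theta+2\eta)|U|$.

*Proof of the claim.* Suppose $|B|<M$. Deleting $B$ removes at most $m/2$ edges. What remains has a subgraph of minimum degree at least $d=m/(6n)$. Fix a root $z_0$ of $T$ and a head of this subgraph. Let $\mathcal F$ be the family of embeddings of $T$ into the subgraph that send $z_0$ to this head.

Give a vertex $z$ of $T$ the weight $w(z)=K/\pi$ if it is a root and $w(z)=K$ otherwise. For large $C_0$,
$$|\mathcal F|\ge(d/2)^b>K^b\pi^{-\nu b}=\prod_{z\ne z_0}w(z). \tag{5}$$
Choose a set $Z\ni z_0$ and a map $\phi$ on $Z$ that maximize $|\mathcal F_\phi|\prod_{z\in Z\setminus\{z_0\}}w(z)$, where $\mathcal F_\phi$ consists of the members of $\mathcal F$ that extend $\phi$. By (5), $Z\ne V(T)$. By maximality, a uniform member of $\mathcal F_\phi$ takes prescribed values on a set $Z'\subseteq V(T)\setminus Z$ with probability at most
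$$\prod_{z\in Z'}w(z)^{-1}. \tag{6}$$

Draw $J$ independent uniform members of $\mathcal F_\phi$. Let $\mathcal D$ be the event that their images of $V(T)\setminus Z$ are pairwise disjoint. By (6), $\Pr[\mathcal D]\ge1-(Jb)^2/K$. Let $S$ be the set of their images of the roots outside $Z$. Averaging over the draw, define
$$X(R)=\mathbb E\big[\mathbf 1_{\mathcal D}\,\pi^{-|S|}\,\mathbf 1_{S\subseteq R}\big].$$
Then $\mathbb E_RX=\Pr[\mathcal D]$. If $S'$ comes from a second, independent draw, then
$$\mathbb E_RX^2\le\mathbb E\,\pi^{-|S\cap S'|}\le\sum_{i\ge0}\binom{Jb}i\pi^{-i}\Big(\frac{Jb\,\pi}K\Big)^i=\Big(1+\frac{Jb}K\Big)^{Jb}.$$
Here we used (6) to bound the probability that $i$ specified root positions of the second draw all land in $S$. For large $K$, the Cauchy–Schwarz inequality gives $\Pr[X>0]\ge1/2$.

Since $T$ is connected, we can fix $z\in Z$ with a neighbor outside $Z$. Suppose $X(R)>0$. Then there are $J$ copies of $T$ that agree on $Z$, are otherwise disjoint, and have all their roots outside $Z$ in $R$. Let $A$ be the union of their edges. Let $A^*$ be an inclusion-minimal maximizer of $\psi$ among the subsets of $A$. Then $A^*$ is good.

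Assume that $A^*$ does not touch $\phi(z)$. For the $i$-th copy, let $E_i$ be the set of its edges that do not lie inside $\phi(Z)$ and are missing from $A^*$. The sets $E_i$ are nonempty and disjoint. A vertex of $V(A)\setminus V(A^*)$ outside $R\cup\phi(Z)$ is a non-root of some copy $i$, and all its edges lie in $E_i$. Balancedness gives
$$\psi(A)-\psi(A^*)\ge\sum_i\eta|E_i|-\operatorname{cost}(\phi(Z))\ge J\eta-(1+\omega)(b+1)>0,$$
which contradicts the choice of $A^*$.

So a good set touches $\phi(z)$ whenever $X(R)>0$, and hence $\phi(z)\in B$. But the embeddings avoid $B$. This contradiction proves the claim. ∎

**Proposition 2.** *For every constant $\rho^*$, Theorem 1(a) holds when $\rho_0\le\rho^*$ and $C$ is large.*

*Proof.* First fix a $\theta$-balanced pattern of rate $1-\nu$ with $\nu>0$. We process an interval of $n$ neurons of a topological order recursively.

If $n<C_0M$, divide the interval into groups of $M-2$ consecutive neurons. Hold each group in turn, stream the earlier neurons of the interval past it, and finish it. This has overhead $O(n)$.

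Otherwise, process the first half, then the connections between the halves, and then the second half. The connections between the halves form a bipartite graph whose tails are finished. Remove tiles from it by Lemma 4 until fewer than $C_0n(n/M)^\nu$ connections remain. Process those one by one, at cost $2+\omega$ each.

Since $\nu>0$, the remainders decrease geometrically with the depth of the recursion. The total overhead is at most
$$(\theta+2\eta)W+O(Ne^{\nu\ell}). \tag{7}$$

Now take a rational $\eta$ much smaller than $\varepsilon/((1+\omega)\rho^*)$. Let $q$ be a multiple of $\eta$ in $[1/\rho+\eta,\,1/\rho+2\eta]$. Only finitely many values of $q$ can occur. If $q\ge1$ or $\theta_\omega(q)=1$, then $\theta_\omega(1/\rho)\ge1-2(1+\omega)\eta$, and (1) suffices.

Otherwise use the pattern of Lemma 3. It has $\theta\le\theta_\omega(1/\rho)+2(1+\omega)\eta$ and $0<\nu\le1-1/\rho-\eta$. By (2), the last term of (7) is $O(Qe^{-\eta\ell})=o(Q)$. ∎

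*Proof of Theorem 1(a).* Combine Propositions 1 and 2, using $1/\rho\le\theta_\omega(1/\rho)$. ∎

The same formula applies to pruned multi-layer perceptrons. With one layer of connections, it applies to sparse matrix-vector products.

**Corollary 2.** *Consider networks with $h+1$ layers of $n$ neurons, in which connections join only consecutive layers. Theorem 1 holds for this class with $P=hn^2$, $p=W/P$ and $\ell=\ln(n/M)$, provided that $M$, $n/M$, $pn$ and $1/p$ are at least $C$. In part (b), $h$ divides $W$ and each pair of consecutive layers receives $W/h$ uniformly random connections. The constant $C$ does not depend on $h$.*

*Proof.* Now $Q=Pe^{-x}/M=hne^{\ell-x}$. For (a), process the pairs of layers in turn, with parameters chosen for the whole network. In Proposition 1 each tail scans only the next layer, so $P$ positions are scanned in total. The bounds (3) and (7) and all error terms add up over the pairs.

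For (b), restrict a computation to one pair. Keep the I/Os of its tails after they are finished, and those of its heads until they are finished. Adding one load per tail and one write per head gives a computation of that pair alone. So the overhead is at least the sum of the optima of the pairs, minus $O(N)$. The proof of Theorem 1(b) applies to each pair, with $n^2$ possible connections in place of $\binom N2$, and fails with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ it fails for only an $o(1)$ fraction of the pairs. ∎

## VI. Hidden Locality: Why the guarantee cannot be improved

Theorem 1 uses only the sizes of a network. We now show that, in the range of Corollary 1, an efficient algorithm cannot in general profit from its structure.

**Theorem 2.** *Fix $\omega\ge0$, $\varepsilon>0$ and rational $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $\gamma=\beta/(1-\alpha)$. There are a constant $M_0$ and a randomized polynomial-time map from Boolean formulas to FFNNs such that, with probability tending to 1, we have $W=(1+o(1))N^{1+\beta}$ and:*

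- *if the formula is satisfiable, then $\mathrm{Ov}_\omega(\mathcal N,M_0)\le\varepsilon W$;*
- *otherwise, $\mathrm{Ov}_\omega(\mathcal N,\lfloor N^\alpha\rfloor)\ge(\theta_\omega(1-\gamma)-\varepsilon)W$.*

In this section, asymptotic notation refers to growing instances. We use a standard consequence of the PCP theorem and graph products [17], [18]. For every $\eta>0$ there is a rational $\delta>0$ for which it is NP-hard to distinguish graphs $G=(V,E)$ with an independent set of size at least $\delta|V|$ from those with none larger than $\eta\delta|V|$.

### A. The construction

Fix a small $\eta$ and the corresponding $\delta$, and let $D=\lceil1/\eta\rceil$. Choose a constant $m$ such that $\Delta=\delta m/4$ is an integer, $2^{-\Delta}\le\eta$, and $\Pr[\mathrm{Bin}(m,\delta)<3\Delta]\le\eta$. Fix $q>0$ slightly below $1-\gamma$, and $\xi>0$ with
$$q(1-\alpha)<1-\alpha-\beta-2\xi. \tag{8}$$

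*The skeleton.* For each word $z$ of length at most $mD$ over the alphabet $V\times\{0,1\}$, create neurons $\mathrm{start}(z)$ and $\mathrm{end}(z)$, joined by a connection $\mathrm{start}(z)\to\mathrm{end}(z)$. If $|z|<mD$, add the following for every letter $c$ and every ordered pair $u,v$ of adjacent vertices of $G$:
$$\mathrm{start}(z)\to\mathrm{start}(zc),\qquad \mathrm{end}(zc)\to\mathrm{end}(z),\qquad \mathrm{end}(z(u,0))\to\mathrm{start}(z(v,1)).$$

*The blocks.* There is one block for each $\mathbf v=(v^1,\dots,v^D)\in(V^m)^D$ and each function $h:\{0,1\}^m\to\{1,\dots,2^{2\Delta}\}$.

- The block has a **point** for each $\mathbf b=(b^1,\dots,b^D)\in(\{0,1\}^m)^D$. Pairing $\mathbf v$ with $\mathbf b$ letter by letter gives the word of this point. We write $z_j$ for its prefix of length $jm$.
- For each level $j\in\{1,\dots,D\}$, the block has a **line** for each choice of $(b^i)_{i\ne j}$ and each element of $\{1,\dots,2^{2\Delta}\}$.
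- For each $j$, a **block edge** leads from the point $\mathbf b$ to the level-$j$ line given by $(b^i)_{i\ne j}$ and $h(b^j)$.

Each point receives a connection from $\mathrm{start}(z_D)$. Each level-$j$ line has a connection to $\mathrm{end}(z_{j-1})$; the line determines this prefix. A block has a constant number $B$ of neurons, and we put $M_0=B+1$.

*Raising the density.* Let $Y$ be the number of neurons so far, which is polynomial in $|V|$. Let $E_0\le DY$ be the number of block edges. Replace every point and line by a **pool** of $n=Y^{\lceil1/\xi\rceil}$ neurons, each with the same connection to the skeleton as the original. This determines $N$, and we have $Y\le N^\xi$ and $N^{1-\xi}\le n\le N$.

Make $T=\lceil N^{1+\beta}/E_0\rceil$ copies of each block. A copy picks one uniformly random neuron from each pool of the block, independently, and places the block edges between these neurons. Parallel connections are merged.

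The expected fraction of edges lost by merging is at most $T/n^2=o(1)$. At most $Y^2+N\le2N$ connections touch the skeleton. So $W=(1+o(1))E_0T=(1+o(1))N^{1+\beta}$ with probability $1-o(1)$.

### B. The analysis

**Lemma 5.** *The network is acyclic. If $G$ has an independent set of size at least $\delta|V|$, then $\mathrm{Ov}_\omega(\mathcal N,M_0)\le3(1+\omega)\eta E_0T+O(N)$.*

*Proof.* Let $A$ be an independent set. Give the letter $(v,b)$ the **key** $1$ if $v\in A$, and $2b$ otherwise. For adjacent $u,v$, the key of $(u,0)$ is smaller than that of $(v,1)$. The keys of words are nodes of the ternary tree of depth $mD$. Traverse this tree depth-first, from left to right.

- On entering a key, evaluate $\mathrm{start}(z)$ for all words $z$ with that key.
- At a leaf, next evaluate the pools of all points with that key. In each copy of a block, process the remaining edges that leave these points as one tile.
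- On leaving a key, for each word $z$ with that key, finish the lines that feed $\mathrm{end}(z)$ and evaluate $\mathrm{end}(z)$.

This order respects all connections. Taking $A=\emptyset$ shows that the network is always acyclic.

Now let $|A|\ge\delta|V|$. The connections that touch the skeleton cost $O(N)$. In each copy, a point is loaded once for its $D$ edges.

Suppose $v^j$ has at least $3\Delta$ entries in $A$. Then the points of a level-$j$ line have at most $2^{m-3\Delta}$ different keys. The $2^{m(D-1)+2\Delta}$ lines of this level are thus visited at most $2^{mD-\Delta}$ times in a copy, which is at most $\eta$ times per level-$j$ edge. The other choices of $v^j$ account for at most an $\eta$ fraction of the edges, and cause at most one visit per edge. Each visit costs $1+\omega$. ∎

Divide any computation into **phases** at the moments when skeleton neurons are finished. There are at most $Y+1$ phases. Attribute each merged connection to one of the copies that produced it.

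**Lemma 6.** *Suppose $G$ has no independent set larger than $\eta\delta|V|$. For every computation there is a set of at least $(1-5\eta)E_0$ block edges, called counted, such that the counted edges of any one copy used in any one phase form a forest.*

*Proof.* Let $I(z)$ be the time interval from the finishing of $\mathrm{start}(z)$ to the finishing of $\mathrm{end}(z)$. Then $I(zc)\subseteq I(z)$.

Call $(z,v)$ an **overlap** if $I(z(v,0))$ meets $I(z(v,1))$. For fixed $z$, the vertices $v$ that give an overlap are independent. Indeed, two adjacent ones $u,v$ would give finishing times with
$$\mathrm{end}(z(u,0))<\mathrm{start}(z(v,1))\le\mathrm{end}(z(v,0))<\mathrm{start}(z(u,1))\le\mathrm{end}(z(u,0)).$$

Fix a level $j$, a prefix $z_{j-1}$ and $v^j$. Each $b^j\in\{0,1\}^m$ determines a word $z_j$ and its interval $I(z_j)$. Call $b^j$ **light** if at most $\Delta$ of the $m$ steps from $z_{j-1}$ to $z_j$ are overlaps. If $v^j$ and $b^j$ are uniformly random, each step is an overlap with probability at most $\eta\delta$. So $b^j$ fails to be light with probability at most $\eta\delta m/\Delta=4\eta$.

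Any moment lies in the intervals of at most $2^\Delta$ light strings. This is because the binary tree spanned by these strings branches only at overlaps, and hence at most $\Delta$ times along each path.

Call a light string **isolated** if no other light string with the same value of $h$ has an interval containing the left end of its own. Distinct isolated strings with the same value of $h$ have disjoint intervals. All blocks share the skeleton, so the intervals do not depend on $h$. A light string therefore fails to be isolated for at most a fraction $2^\Delta2^{-2\Delta}\le\eta$ of the functions $h$.

We count a level-$j$ edge if its string $b^j$ is isolated. At least $(1-5\eta)E_0$ block edges are counted.

Suppose that counted edges of one copy, all used in one phase, form a cycle. Take a line of smallest level $j$ on this cycle. Its two neighboring points differ only in $b^j$, and their two strings are isolated with the same value of $h$. So their intervals $I(z_j)$ are disjoint.

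Each of the two points has a second edge on the cycle, of some level $i>j$. This edge is used after $\mathrm{start}(z_D)$ is finished and before $\mathrm{end}(z_{i-1})$ is finished, hence during $I(z_j)$. The ends of these intervals are phase boundaries. So the whole phase lies in both intervals, a contradiction. ∎

The last lemma shows that randomly placed forests are as locally sparse as a random network.

**Lemma 7.** *Fix $K$. With probability $1-o(1)$, every set $U$ of at most $KN^\alpha$ neurons satisfies $\sum_c\max(X_c-1,0)\le|U|/q$, where $X_c$ is the number of neurons of the copy $c$ that lie in $U$.*

*Proof.* Fix $U$ with $|U|=v\ge1$. Put $r=Bv/n$ and $\zeta=n^2/(4B^2N^{1+\beta}v)$. Then $r\zeta\le1/2$, and $\zeta\ge1$ for large $N$ by (8). Since $\Pr[X_c\ge i+1]\le r^{i+1}$,
$$\mathbb E\,\zeta^{\max(X_c-1,0)}\le1+\sum_{i\ge1}r^{i+1}\zeta^i\le1+2r^2\zeta .$$
There are at most $2N^{1+\beta}$ copies, and they are independent. The product of these expectations is therefore at most $e^v$. By Markov's inequality and a union bound, some set of size $v$ violates the claim with probability at most
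$$\big[e^2(N/v)\,\zeta^{-1/q}\big]^v .$$
Since $q<1$, the bracket increases with $v$. At $v=KN^\alpha$ it is $O(N^{1-\alpha-(1-\alpha-\beta-2\xi)/q})$, which is $o(1)$ by (8). Sum over $v$. ∎

*Proof of Theorem 2.* The first case follows from Lemma 5 for small $\eta$.

In the second case, fix a computation with $M=\lfloor N^\alpha\rfloor$. Let $F$ consist of the connections that come from counted block edges, so that $|F|\ge(1-5\eta-o(1))W$. A forest on $X_c$ vertices has at most $\max(X_c-1,0)$ edges. Hence Lemmas 6 and 7 give the hypothesis of Lemma 2 with $H\le Y+1$. We have $HM=O(N^{\alpha+\xi})=o(W)$. The claim follows for $\eta$ small, $K$ large and $q$ close to $1-\gamma$. ∎

**Corollary 3.** *Consider the parameter range of Corollary 1 with rational $\alpha,\beta$. For every $\varepsilon>0$ and large $N$, a computation within a factor $1+\theta_1(1-\gamma)+\varepsilon$ of the optimal number of I/Os can be found in expected polynomial time. The factor $1+\theta_1(1-\gamma)-\varepsilon$ cannot be achieved in this time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For read-I/Os the threshold is $2-\gamma$.*

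*Proof.* The optimum is at least $W$, so Theorem 1(a) gives the upper bounds. A better algorithm would distinguish the two cases of Theorem 2, applied with a sufficiently small error parameter. ∎

## VII. Discussion

### A. Scope of the model

The lower bounds cover all connection orders and eviction policies for a single input. They do not cover recomputation, algebraic rewriting of the network, batches, or transfers of whole cache lines.

### B. Size of the constants

The results are asymptotic, and we report no experiments. The constant $C$ is large, and the degree of the running time in Section V depends on $\varepsilon$ and $\omega$. We do not claim that our algorithms outperform simulated annealing at the sizes tested in [1].

### C. Skip connections

Corollary 2 shows that the worst-case bound is already attained by layered networks. The reduction of Section VI, however, uses skip connections. We leave open whether layered networks admit a better approximation ratio.

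## VIII. Conclusions

For large $M$, $N/M$, $W/N$ and $N^2/W$, the worst-case cost of sparse inference in the model of [1] is
$$W+(1+o(1))\,\theta_1(1/\rho)\,W$$
I/Os. Random networks need this many, and a randomized polynomial-time algorithm meets the bound on every network, to any fixed accuracy. In the polynomial range of Corollary 1, no efficient algorithm has an asymptotically better guarantee on general networks, even relative to the optimum of the given network, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
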